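# A Range-Free Bound for Linear Objectives under a Multiplicative Constraint with Separable Convex Polynomial Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear function over a polytope under the additional constraint that a product of $p$ nonnegative convex functions is at most one. The factors are separable polynomials, and their number and degree are fixed. The constraint matrix is integral, with $m$ rows and subdeterminants at most $\Delta$ in absolute value. All other data are arbitrary reals. We show that $O((m^2\log(m\Delta)/\sqrt\epsilon)^{p-1})$ convex programs yield an $\epsilon$-approximate solution, whatever the range of the factors. The subproblems are chosen without reference to the objective function. Among such choices in the space of factor values the bound is optimal, provided that $m$ and $\Delta$ are not too small. A separable convex polynomial objective can be treated as well, at the price of a relative error $\delta$ that enters the bound logarithmically.

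## 1 Introduction

We consider the problem

$$
(P)\qquad \text{minimize } f_0(x)\quad\text{subject to } x\in X,\quad f_1(x)\cdots f_p(x)\le 1,
$$

where $X\subseteq R^n$ is compact and convex, all functions are continuous and convex on $X$, and $f_1,\dots,f_p$ are nonnegative on $X$. Let

$$
Y(\epsilon)=\{\,x\in X\mid f_1(x)\cdots f_p(x)\le 1+\epsilon\,\},\qquad Y=Y(0),
$$

and let $z^*$ be the optimal value, with $z^*=+\infty$ if $Y=\emptyset$. An *$\epsilon$-approximate solution* is a point $x\in Y(\epsilon)$ with $f_0(x)\le z^*$.

The case $p=2$ was studied by Thach and Burkard [18] and by Kuno and Konno [9]. It is NP-hard even for linear data [12]. Yamamoto [20] gave a branch-and-bound method that finds an $\epsilon$-approximate solution for two positive factors. Let $\rho=\xi_{max}/\xi_{min}$ be the ratio of the endpoints of his initial interval for $f_1$. His depth estimate gives $O(1+\epsilon^{-1}\ln\rho)$ convex programs, and his Lemma 3.1(g) improves this to $O(1+\epsilon^{-1/2}\ln\rho)$. Several factors are treated in [10].

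Later work includes approximation schemes for products and other low-rank functions [4, 13], convex approximations of Pareto sets [2, 6], and approximations that are exact in one objective [7]. These bounds also grow with the logarithm of the range of the function values. The range depends on costs and capacities, and it can be arbitrarily large on a fixed network.

We remove this dependence when $X$ is a polytope with an integer matrix. Let the matrix have $m$ rows and subdeterminants at most $\Delta$ in absolute value. Let $p$ be fixed, and let the factors be separable convex polynomials of fixed degree. We prove the following.

1. For linear $f_0$, an $\epsilon$-approximate solution is obtained from $O((m^2\log(m\Delta)/\sqrt\epsilon)^{p-1})$ convex programs. If the subproblems are to be listed with polynomially many operations, $\log(m\Delta)$ becomes $m+\log\Delta$ (Theorem 4.2, which covers a wider class of factors).
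2. If all functions are affine, the total number of operations is bounded in terms of $\epsilon$ and the matrix alone (Corollary 4.3).
3. If $f_0$ is also a separable convex polynomial, the count in 1 holds with $\log(m\Delta/\delta)$ in place of $\log(m\Delta)$. The objective value may then exceed $z^*$ by $\delta(z^*-\min_Xf_0)$ (Theorem 5.2).
4. When $m$ and $\Delta$ are not too small, the first bound in 1 is optimal among families of convex sets in the space of factor values that are chosen independently of $f_0$ (Theorem 6.1).

For example, a bounded flow problem on $m$ arcs with a linear objective and two such factors needs $O(m^2\log m/\sqrt\epsilon)$ convex programs, for all capacities, supplies and coefficients. Our bound improves on that of [20] when $\ln\rho$ is large compared with $m^2\log(m\Delta)$, and it remains valid when the factors have zeros. We claim no improvement for arbitrary convex data.

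Bounds that depend only on the matrix go back to Tardos [17]; see also [19], and [1] for separable quadratic programs. Replacing a product by weighted sums is the idea of [9, 10], and the mesh $\sqrt\epsilon$ comes from [20]. The fact that small integer combinations of a real vector take few orders of magnitude is due to Goemans (see [15]) and to Frank and Tardos [3]. Lemma 4.1 is a version of this fact, proved by lattice reduction in the manner of [5].

For affine factors an optimum solution lies on an edge of $X$, as in [8]. For nonlinear factors it may lie in the interior of $X$. The main new step is Theorem 3.3, which nevertheless locates the orders of magnitude of the factors at such a point.

## 2 Assumptions and Preliminaries

The integers $p\ge2$ and $d\ge1$ are fixed, and implied constants depend only on them. We assume $0<\epsilon\le1$, write $\log$ for the binary logarithm, and put $f=(f_1,\dots,f_p)$.

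Let $A$ be an integer $m\times n$ matrix with rows $a_t$, whose subdeterminants are at most $\Delta\ge1$ in absolute value. For $b\in R^m$ put $\ell_t(x)=b_t-a_tx$ and $\ell_t^+(x)=\max\{\ell_t(x),0\}$. We assume that

$$
X=\{\,x\in R^n\mid \ell_t(x)\ge0\text{ for }t\in T_0\,\}
$$

is nonempty and bounded, where $T_0\subseteq\{1,\dots,m\}$. Rows outside $T_0$ serve only to describe the functions. Our assumption on the convex factors is the following.

**Assumption (A).** Numbers $\Gamma\ge1$ and $w_{i0},w_{itk}\ge0$ are given such that, for $i=1,\dots,p$ and all $x\in X$,

$$
M_i(\ell^+(x))\le f_i(x)\le\Gamma M_i(\ell^+(x)),\qquad\text{where}\quad
M_i(r)=\max\Big\{w_{i0},\ \max_{t,\ 1\le k\le d}w_{itk}r_t^k\Big\}.
$$

For instance, a Euclidean distance to a given point with arbitrary coordinate weights satisfies (A) once signed unit rows are appended to $A$.

We call $g$ a *separable convex polynomial* if it is an affine function plus $\sum_t\varphi_t(a_tx)$, where each $\varphi_t$ is a polynomial of degree at most $d$ that is convex on $\{a_tx\mid x\in X\}$. Separability in the coordinates is included by appending unit rows, which leaves $\Delta$ unchanged.

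**Lemma 2.1** *Let $g$ be a separable convex polynomial and $\alpha=\min_Xg$. Given a minimizer and its Lagrange multipliers, we can append $2m$ rows to $(A,b)$, without changing $\Delta$, so that the following hold with $\bar r_t=\max_X\ell_t^+$.*

*(a) On $X$ we have $g(x)=\alpha+\sum_t\psi_t(\ell_t^+(x))$. Each $\psi_t$ is a known polynomial of degree at most $d$ that vanishes at $0$ and is nondecreasing on $[0,\bar r_t]$.*

*(b) If $\alpha\ge0$, there are a known function $M$ of the form in (A) and $\Gamma=O(m)$ such that $M(r)\le\alpha+\sum_t\psi_t(r_t)\le\Gamma M(r)$ for $0\le r\le\bar r$.*

Proof: Let $\bar x$ be the minimizer and $\pi_t\ge0$ the multipliers. The optimality conditions give $\nabla g(\bar x)(x-\bar x)=\sum_{t\in T_0}\pi_t\ell_t(x)$. Hence

$$
g(x)=\alpha+\sum_{t\in T_0}\pi_t\ell_t(x)+\sum_t\chi_t(a_t(x-\bar x)),
$$

where $\chi_t(s)=\varphi_t(a_t\bar x+s)-\varphi_t(a_t\bar x)-\varphi_t'(a_t\bar x)s$. On the relevant interval $\chi_t$ is convex and has its minimum $0$ at $0$. Append the affine functions $\pm a_t(x-\bar x)$ as new rows, with polynomials $r\mapsto\chi_t(\pm r)$. This proves (a).

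By equivalence of norms there is $\gamma=\gamma(d)\in(0,1]$ such that $\max_{[0,1]}|q|$ is at least $\gamma$ times every absolute coefficient of a polynomial $q$ of degree at most $d$. Write $\psi_t(r)=\sum_k\psi_{tk}r^k$ and take $q(s)=\psi_t(sr_t)$. By monotonicity,

$$
\gamma\max_k|\psi_{tk}|r_t^k\le\psi_t(r_t)\le d\max_k|\psi_{tk}|r_t^k .
$$

Thus (b) holds with $w_0=\gamma\alpha$, $w_{tk}=\gamma|\psi_{tk}|$ and $\Gamma=(3md+1)/\gamma$. □

After $p$ convex programs, nonnegative separable convex polynomial factors therefore satisfy (A) with $O(m)$ rows and $\Gamma=O(m)$.

A *circuit* is a nonzero vector $c\in Z^m$ with $c^TA=0$, minimal support and relatively prime entries. By Cramer's rule $|c_t|\le\Delta$. Every circuit satisfies

$$
\sum_tc_t\ell_t(x)=c\cdot b\quad\text{for all }x. \tag{2.1}
$$

Let $B$ be the set of nonzero values $|c\cdot b|$ over all circuits. The next statement is Theorem 22.6 of Rockafellar [16], applied to the column space of $A$.

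**Lemma 2.2** *Let $J_1,\dots,J_m$ be nonempty real intervals. There is $h\in R^n$ with $a_th\in J_t$ for all $t$ if and only if $0\in\sum_tc_tJ_t$ for every circuit $c$.*

## 3 Approximation of the Feasible Region

For a positive vector $\xi\in R^p$ with $\xi_1\cdots\xi_p=1$ let

$$
U(\xi)=\Big\{\,u\in R^p_+\ \Big|\ \frac1p\sum_i\frac{u_i}{\xi_i}\le1+\frac{\epsilon}{2p}\,\Big\}.
$$

Our subproblems are the convex programs

$$
(P(\xi))\qquad\text{minimize } f_0(x)\quad\text{subject to } x\in X,\quad f(x)\in U(\xi).
$$

To select the vectors $\xi$, fix numbers

$$
\theta=(2^d\Gamma)^{-p},\qquad K\ge6m^2\Delta^2/\theta. \tag{3.1}
$$

Two positive numbers are *near* each other if their ratio lies in $[1/K,K]$. A number is *near $B$* if it is near an element of $B$.

Suppose that $B$ is contained in a known union $\hat B$ of at most $m$ closed intervals of positive numbers. Let $\Lambda$ be the sum of their lengths on the logarithmic scale. Such a set is constructed in Section 4. Using only the positive coefficients $w$, define two kinds of subsets of $R$.

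- $E_i$ consists of the numbers within $2d^2\log K$ of $0$, of $\log w_{i0}$, or of some $\log w_{itk}+k\log\beta$ with $\beta\in\hat B$.
- $E_{ijkk'}$, for $i\ne j$ and $1\le k,k'\le d$, consists of the numbers within $2d^2\log K$ of $k'\log w_{itk}-k\log w_{jsk'}$ for some rows $t,s$.

Each set is a union of $O(m^2)$ intervals of total length $O(m\Lambda+m^2\log K)$. It is therefore covered by

$$
N=O(m\Lambda+m^2\log K) \tag{3.2}
$$

unit intervals. We shall repeatedly use the following consequence of the definition:

$$
\text{if }\mu=w_{i0},\text{ or }\mu=w_{itk}r^k\text{ with }r\text{ near }B,\text{ then }\ 0<\mu\le u\le K\mu\ \text{ implies }\ \log u\in E_i. \tag{3.3}
$$

At a point $v\in R^p$, call the linear form $v_i$ *active* if its value lies in $E_i$. Call the form $k'v_i-kv_j$ *active* if its value lies in $E_{ijkk'}$. A positive vector $u$ with product one is *pinned* if the forms active at $v=(\log u_i)_i$, together with $\sum_iv_i$, have rank $p$.

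**Lemma 3.1** *One can list a set $\Xi$ of $O((N/\sqrt\epsilon)^{p-1})$ positive vectors with product one for which the following hold.*

*(a) If $\xi\in\Xi$ and $u\in U(\xi)$, then $\prod_iu_i\le1+\epsilon$.*

*(b) Every pinned vector lies in $U(\xi)$ for some $\xi\in\Xi$.*

*(c) The same is true of every $u\ge0$ with $\prod_iu_i\le1$ such that, for each $i$, either $u_i=0$ or $\log u_i\in E_i$.*

Proof: The inequality of arithmetic and geometric means gives $\prod_iu_i\le e^{\epsilon/2}\le1+\epsilon$ on every $U(\xi)$, which is (a).

Choose $p-1$ of the above forms that make a basis together with $\sum_iv_i$. For each of them choose one of its covering unit intervals. There are $O(N^{p-1})$ choices in all. For each choice let $\hat v$ be the point with sum zero at which the forms equal the left endpoints of their intervals, and put $\hat\xi_i=2^{\hat v_i}$.

Only finitely many coefficient matrices occur. Hence there is an integer $C=C(p,d)$ such that every pinned $u$ satisfies $1/C\le u_i/\hat\xi_i\le C$ for all $i$, for one of the vectors $\hat\xi$. Put $J=\lceil pC\sqrt{2p/\epsilon}\,\rceil$. For each $\hat\xi$ include in $\Xi$ all vectors

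$$
\xi_i=\frac{j_i}{J}\hat\xi_i\quad(i<p,\ j_i\in\{1,\dots,CJ\}),\qquad\xi_p=\frac1{\xi_1\cdots\xi_{p-1}}.
$$

Given a pinned $u$, take $j_i=\lceil Ju_i/\hat\xi_i\rceil$. Then $1\le\xi_i/u_i\le1+C/J$ for $i<p$. The numbers $q_i=\ln(u_i/\xi_i)$ have sum zero, so $|q_i|\le pC/J\le\sqrt{\epsilon/(2p)}$ for all $i$. Since $e^q\le1+q+q^2$ for $|q|\le1$, we get $u\in U(\xi)$. This proves (b).

For (c), choose an index $j$, with $u_j=0$ if $u$ has a zero coordinate. Replace all other zero coordinates by $1$, and then replace $u_j$ by the reciprocal of the product of the others. No coordinate decreases. The new vector is pinned because $v_i$ is active for all $i\ne j$. Now apply (b). □

The next lemma shows that slacks which are far from $B$ can be almost removed or almost doubled.

**Lemma 3.2** *Let $x\in X$ and write $\ell_t=\ell_t(x)$. Let $T_+$ and $T_-$ be sets of rows with $\ell_t>0$. Suppose that none of these $\ell_t$ is near $B$, and that $\ell_t$ is not near $\ell_s$ for $t\in T_+$, $s\in T_-$. Then there is $h\in R^n$ with the following properties.*

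*(a) For all $t$, both $\ell_t(x+h)$ and $\ell_t(x-h)$ lie between $0$ and $2\ell_t$. In particular $x\pm h\in X$.*

*(b) $\ell_t(x+h)\le\theta\ell_t$ for $t\in T_+$, and $\ell_t(x-h)\le\theta\ell_t$ for $t\in T_-$.*

Proof: The two sets are disjoint. It suffices to find $h$ with $a_th\in J_t$ for all $t$, where

$$
J_t=\begin{cases}[(1-\theta)\ell_t,\ \ell_t]&t\in T_+,\\ [-\ell_t,\ -(1-\theta)\ell_t]&t\in T_-,\\ [-|\ell_t|,\ |\ell_t|]&\text{otherwise.}\end{cases}
$$

By Lemma 2.2 we need, for each circuit $c$, numbers $z_t\in J_t$ on its support $S$ with $\sum_tc_tz_t=0$. If $S$ misses $T_+\cup T_-$, take $z=0$. Otherwise let $s\in S\cap(T_+\cup T_-)$ have the largest value $r=\ell_s$. By symmetry we may assume $s\in T_+$.

Suppose first that $|\ell_{t'}|>m\Delta r$ for some $t'\in S$. Then $t'\notin T_+\cup T_-$. For $t\ne t'$ choose $z_t\in J_t$ with $|z_t|\le r$, and solve the equation for $z_{t'}$. As $|c_{t'}|\ge1$, we have $|z_{t'}|\le m\Delta r$, so $z_{t'}\in J_{t'}$.

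In the remaining case (2.1) gives $|c\cdot b|\le m^2\Delta^2r\le Kr$. Since $r$ is not near $B$, it follows that $|c\cdot b|<r/K$. Likewise $\ell_t<r/K$ for $t\in S\cap T_-$, because $\ell_t\le r$ and $\ell_t$ is not near $r$. Put $z_t=-(1-\theta/2)\ell_t$ on $T_-$ and $z_t=(1-\theta/2)\ell_t$ elsewhere. Then $z_t\in J_t$ and

$$
\Big|\sum_tc_tz_t\Big|\le\Big|c\cdot b-2\sum_{t\in T_-}c_t\ell_t\Big|\le\frac{(1+2m\Delta)r}{K}\le\frac{\theta r}2 .
$$

The number $z_s$ is the midpoint of $J_s$, an interval of length $\theta r$. We can therefore make the sum zero by changing $z_s$ alone. □

**Theorem 3.3** *Under (A), every extreme point $x$ of the convex hull of $Y$ satisfies $f(x)\in U(\xi)$ for some $\xi\in\Xi$.*

Proof: The point $x$ belongs to $Y$. Put $u=f(x)$ and $\ell_t=\ell_t(x)$.

Suppose first that $\prod_iu_i<1$. By continuity $Y$ contains a neighborhood of $x$ in $X$, so $x$ is a vertex of $X$. Choose $n$ linearly independent rows with zero slack. A row $t$ with $\ell_t\ne0$ forms a circuit $c$ with some of them, and (2.1) gives $c_t\ell_t=c\cdot b$ with $1\le|c_t|\le\Delta$. Thus every positive $\ell_t$ is near $B$. If $u_i>0$, then (3.3), applied to the largest term of $M_i$, gives $\log u_i\in E_i$. Lemma 3.1(c) now applies.

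Suppose next that $\prod_iu_i=1$. We show that $u$ is pinned. Every term of $M_i(\ell^+(x))$ is at most $u_i$. Call a term *large* if it is at least $\theta u_i$. By (A), each factor has a large term. Let $S_i$ be the set of rows occurring in the large terms of factor $i$. We use two more definitions.

- Factor $i$ is *anchored* if its constant term is large, or if $\ell_t$ is near $B$ for some $t\in S_i$.
- Factors $i\ne j$ are *linked* if $\ell_t$ is near $\ell_s$ for some $t\in S_i$ and $s\in S_j$.

If $i$ is anchored, the form $v_i$ is active by (3.3). If $i$ and $j$ are linked through the large terms $w_{itk}\ell_t^k$ and $w_{jsk'}\ell_s^{k'}$, then

$$
\big|k'\log u_i-k\log u_j-(k'\log w_{itk}-k\log w_{jsk'})\big|\le d^2\log K+d\log(1/\theta),
$$

so the form $k'v_i-kv_j$ is active.

We claim that at most one connected component of the graph of links has no anchored factor. Suppose that $C_+$ and $C_-$ are two such components. The nonempty sets $T_\pm=\bigcup_{i\in C_\pm}S_i$ satisfy the hypotheses of Lemma 3.2. Let $h$ be the resulting vector, which is nonzero by part (b).

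In passing from $x$ to $x+h$, every term grows by a factor of at most $2^d$. For $i\in C_+$, each large term is multiplied by at most $\theta$, and the other terms were below $\theta u_i$ to begin with. Hence

$$
f_i(x+h)\le2^d\Gamma u_i\ \text{ for all }i,\qquad f_i(x+h)\le2^d\Gamma\theta u_i\ \text{ for }i\in C_+ .
$$

The product at $x+h$ is at most $(2^d\Gamma)^p\theta=1$, so $x+h\in Y$. The same argument with $C_-$ gives $x-h\in Y$. This contradicts the extremality of $x$ and proves the claim.

Now let $v'$ be a vector with sum zero on which all active forms vanish. Coordinates of linked factors have the same sign, and coordinates of anchored factors are zero. Thus $v'$ vanishes outside at most one component and has constant sign on that component. Its sum is zero, so $v'=0$. Therefore $u$ is pinned, and Lemma 3.1(b) completes the proof. □

## 4 Covering Method

It remains to construct $\hat B$. Put $H=m\Delta$, which bounds the Euclidean norm of every circuit. For $\lambda>0$ define

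$$
\|c\|_\lambda=\big(\|c\|^2+(c\cdot b/\lambda)^2\big)^{1/2}.
$$

For a rational subspace $V\subseteq R^m$, let $b_V$ be the orthogonal projection of $b$ onto $V$. Given a parameter $G\ge2H$, a *reduction of $V$ at $\lambda$* is a subspace $V'\subseteq V$ with two properties:

- it contains every $c\in V\cap Z^m$ with $\|c\|_\lambda\le2H$;
- it is spanned by integer vectors with $\|c\|_\lambda\le G$.

For $G=2H$ a reduction can be found by finite enumeration.

**Procedure $S(b,G)$**

S1: Let $j:=0$, $V_0:=R^m$ and $\tau_0:=\|b\|_1$.

S2: If $b_{V_j}=0$, return the union $\hat B$ of the recorded intervals.

S3: For $\lambda=\tau_j,\tau_j/2,\tau_j/4,\dots$ find a reduction of $V_j$ at $\lambda$, until a proper subspace appears. Call this subspace $V_{j+1}$ and the last value $\sigma_j$.

S4: Record $[\sigma_j,H\tau_j]$. Let $\tau_{j+1}:=\min\{\sigma_j,\|b_{V_{j+1}}\|_1\}$ and $j:=j+1$, and go to S2.

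**Lemma 4.1** *The following hold.*

*(a) The procedure records at most $m$ intervals. Their union contains $B$, and $\Lambda=O(m\log G)$.*

*(b) For $G=2^{m+3}H$ it can be carried out with a number of arithmetic operations and comparisons polynomial in $m$ and $\log\Delta$.*

Proof: Whenever $V_j$ is about to be reduced at $\lambda$, it is spanned by integer vectors with $\|c\|_\lambda\le2G$. If $\lambda<\tau_j$ or $\lambda=\sigma_{j-1}$, this follows from the preceding reduction, since halving $\lambda$ at most doubles the norm. Otherwise $\lambda=\|b_{V_j}\|_1$. Then $\|c\|_\lambda\le\sqrt2\|c\|$ on $V_j$, and $V_j$ is spanned by integer vectors of Euclidean norm at most $G$.

Let $D(V)\ge1$ be the Euclidean determinant of the lattice $V\cap Z^m$, with $D(\{0\})=1$. Its determinant in the norm $\|\cdot\|_\lambda$ is

$$
D(V,\lambda)=D(V)\big(1+\|b_V\|^2/\lambda^2\big)^{1/2}.
$$

By Hadamard's inequality, throughout S3 we have

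$$
\|b_{V_j}\|/\lambda\le D(V_j,\lambda)\le(2G)^m. \tag{4.1}
$$

So S3 terminates. It lowers the dimension, and hence is executed at most $m$ times.

Extend a lattice basis of $V_{j+1}\cap Z^m$ to a basis of the space $V_j$ by some of the short spanning vectors. This gives the first inequality below, and the second follows from $\tau_j\le\sqrt m\,\|b_{V_j}\|$:

$$
D(V_j,\sigma_j)\le(2G)^{\dim V_j-\dim V_{j+1}}D(V_{j+1},\sigma_j),\qquad
\frac{\tau_j}{\sigma_j}\le\sqrt{m+1}\ \frac{D(V_j,\sigma_j)}{D(V_j,\tau_j)}.
$$

In every round but the last, $D(V_{j+1},\sigma_j)\le D(V_{j+1},\tau_{j+1})$. In the last round $D(V_{j+1},\sigma_j)\le G^{\dim V_{j+1}}$. Multiplying over $j$, we obtain

$$
\prod_j\tau_j/\sigma_j\le(m+1)^{m/2}(2G)^m .
$$

Since $G\ge H\ge m$, this proves $\Lambda=O(m\log G)$.

Let $c$ be a circuit with $c\cdot b\ne0$. If $c\in V_j$ and $|c\cdot b|\le\sigma_j$, then $\|c\|_{\sigma_j}\le2H$, so $c\in V_{j+1}$. The final subspace does not contain $c$. Hence there is a first $j$ with $|c\cdot b|>\sigma_j$, and $c\in V_j$. We have $|c\cdot b|\le H\|b_{V_j}\|_1$, and also $|c\cdot b|\le\sigma_{j-1}$ if $j>0$. Thus $|c\cdot b|\in[\sigma_j,H\tau_j]$, which proves (a).

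For (b) we maintain a lattice basis of $V\cap Z^m$. By (4.1), bisection finds $g\in(1/m)Z^m$ of polynomial bit length with $\|g-b_V/\lambda\|\le1$. On $V$, the norms $\|c\|'=(\|c\|^2+(g\cdot c)^2)^{1/2}$ and $\|c\|_\lambda$ agree within a factor of two. The algorithm of Lenstra, Lenstra and Lovász [11] finds in polynomial time a lattice basis $e_1,e_2,\dots$ whose Gram–Schmidt vectors for $\|\cdot\|'$ satisfy

$$
\|e_i\|'\le2^{(k-1)/2}\|e_k^*\|'\qquad(i\le k).
$$

Let $k$ be the last index with $\|e_k^*\|'\le4H$, or $0$ if there is none. Let $V'$ be the span of $e_1,\dots,e_k$. Every lattice vector outside $V'$ has $\|c\|'>4H$ and hence $\|c\|_\lambda>2H$. Moreover $\|e_i\|_\lambda\le G$ for $i\le k$. So $V'$ is a reduction, and $e_1,\dots,e_k$ is a basis of its lattice with polynomial bit length. At most $\Lambda+m$ reductions are performed. □

The whole method is as follows.

**Covering Method**

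1: If the factors are given as separable convex polynomials, minimize each of them over $X$ and obtain (A) from Lemma 2.1.

2: Let $K$ be the least integer allowed by (3.1). Call Procedure $S(b,G)$ and form the set $\Xi$ of Lemma 3.1.

3: Solve $(P(\xi))$ for every $\xi\in\Xi$ and return the best solution found. If all are infeasible, report $Y=\emptyset$.

**Theorem 4.2** *Let $X$ be as in Section 2, let the factors satisfy (A), and let $f_0$ be affine. The method returns an $\epsilon$-approximate solution or correctly reports infeasibility. The set $\Xi$ does not depend on $f_0$.*

*(a) With $G=2H$, the number of convex programs is*

$$
O\Big(\big(m^2\log(m\Delta\Gamma)/\sqrt\epsilon\big)^{p-1}\Big).
$$

*(b) With $G=2^{m+3}H$, it is $O((m^2(m+\log(\Delta\Gamma))/\sqrt\epsilon)^{p-1})$. Step 2 then takes $O(|\Xi|)+\mathrm{poly}(m,\log(\Delta\Gamma))$ arithmetic operations, comparisons and extractions of roots of bounded order.*

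*For nonnegative separable convex polynomial factors these bounds hold with $\Gamma$ omitted.*

Proof: Every point returned lies in $Y(\epsilon)$ by Lemma 3.1(a). If the compact set $Y$ is nonempty, $f_0$ attains the value $z^*$ at an extreme point of its convex hull. By Theorem 3.3 this point is feasible for some $(P(\xi))$. Hence the returned value is at most $z^*$.

The counts follow from Lemma 3.1, (3.2) and Lemma 4.1, since $\log K=O(\log(m\Delta\Gamma))$. No logarithms need to be computed. On the original scale a unit interval is a doubling, and each $\hat\xi_i$ is a product of fixed rational powers of endpoints. The last assertion follows from Lemma 2.1. □

For affine data we use two published results. Tardos [17] solves a linear program with integer matrix $A$, together with its dual, in a number of arithmetic operations polynomial in the encoding length of $A$. Norton, Plotkin and Tardos [14] show that such a bound persists when a fixed number of arbitrary rows is added.

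**Corollary 4.3** *Let $X$ be as in Section 2 and let $f_0,\dots,f_p$ be affine, with the factors nonnegative on $X$. An $\epsilon$-approximate solution can be found, or infeasibility established, in $\epsilon^{-(p-1)/2}$ times a polynomial in the encoding length of $A$ operations of the kinds in Theorem 4.2(b).*

Proof: Take for $\Delta$ a bound from Hadamard's inequality. Step 1 consists of $p$ linear programs over $X$, and each $(P(\xi))$ is a linear program over $X$ with one additional row. Apply Theorem 4.2(b) and the two quoted results. □

## 5 Nonlinear Objective Function

A nonlinear objective need not attain its minimum at an extreme point. We therefore round the slacks of an optimum solution instead.

For $x\in X$ put $r_t=|\ell_t(x)|$ if this number is near $B$. Otherwise let $r_t$ be the largest element of $B\cup\{0\}$ not exceeding $|\ell_t(x)|$. In both cases $r_t\le|\ell_t(x)|$, and $r_t$ is zero or near $B$.

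**Lemma 5.1** *Let $0<\eta\le1$ and $K\ge2m\Delta/\eta$. There is $y\in X$ such that, for every $t$, the value $\ell_t(y)$ lies in the interval $I_t$ with endpoints $0$ and $(1+\eta)r_t\,\mathrm{sign}\,\ell_t(x)$.*

Proof: By Lemma 2.2 with $J_t=b_t-I_t$, we must show $c\cdot b\in\sum_tc_tI_t$ for every circuit $c$. This interval contains $0$, so after a change of sign we may assume $\beta=c\cdot b>0$. Let $S=\{t\mid c_t\ell_t(x)>0\}$. It suffices to show

$$
(1+\eta)\sum_{t\in S}|c_t|r_t\ge\beta .
$$

If $|\ell_t(x)|\ge\beta$ for some $t\in S$, then $r_t\ge\beta$ because $\beta\in B$, and we are done. Otherwise each $t\in S$ has $r_t=|\ell_t(x)|$ or $|\ell_t(x)|<\beta/K$. By (2.1),

$$
\sum_{t\in S}|c_t|r_t\ge\beta-m\Delta\beta/K\ge(1-\eta/2)\beta\ge\beta/(1+\eta).
$$

The resulting point lies in $X$, since $I_t\subseteq[0,\infty)$ for $t\in T_0$. □

**Theorem 5.2** *Let $X$ be as in Section 2 and let $f_0,\dots,f_p$ be separable convex polynomials, with the factors nonnegative on $X$. Suppose $Y\ne\emptyset$ and $0<\delta\le1$. By solving $O((m^2\log(m\Delta/\delta)/\sqrt\epsilon)^{p-1})$ convex programs, one finds $x\in Y(\epsilon)$ with*

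$$
f_0(x)\le z^*+\delta\,(z^*-\min_Xf_0).
$$

Proof: Apply Lemma 2.1 to all $p+1$ functions, so that $f_i=\alpha_i+\sum_t\psi_{it}(\ell_t^+)$ for $i=0,\dots,p$. We again write $m$ for the number of rows. Put $\eta=\delta/(4d^2)$. Run Steps 2 and 3 with $G=2H$ and with the least integer $K$ that satisfies both (3.1) and $K\ge2m\Delta/\eta$. The count follows as before. It remains to show that some $(P(\xi))$ has a feasible point of the stated value.

Let $x^*$ be an optimum solution, and let $r$ and $y$ be obtained from it as in Lemma 5.1. Reset $r_t$ to zero where $\ell_t(x^*)\le0$. Then $r\le\ell^+(x^*)$ and $\ell^+(y)\le(1+\eta)r$. Put $u_i=\alpha_i+\sum_t\psi_{it}(r_t)$, so that $u_i\le f_i(x^*)$.

Markov's inequality states that $\max|q'|\le(2d^2/s)\max|q|$ on $[0,s]$ for polynomials $q$ of degree at most $d$. If $s=\ell_t^+(y)>r_t$, it gives

$$
\psi_{it}(s)-\psi_{it}(r_t)\le2d^2\eta\,\psi_{it}(s)=(\delta/2)\psi_{it}(s).
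$$

Hence $\psi_{it}(s)\le(1+\delta)\psi_{it}(r_t)$. By monotonicity this also holds when $s\le r_t$. Therefore $f_0(y)$ satisfies the stated bound, and $f_i(y)\le2u_i$ for $i\ge1$. Also $M_i(r)\le u_i\le\Gamma M_i(r)$ for $i\ge1$ by Lemma 2.1(b), and $2^p\Gamma\le K$.

If $2^pu_1\cdots u_p\le1$, then by (3.3) the vector $(2u_1,\dots,2u_p)$ satisfies the hypotheses of Lemma 3.1(c). So $y$ is feasible for some $(P(\xi))$.

Otherwise the ratios $f_i(x^*)/u_i$, $i\ge1$, are at least one and their product is less than $2^p$. Each of them is then less than $2^p$. By (3.3), Lemma 3.1(c) applies to $f(x^*)$, so $x^*$ itself is feasible for some $(P(\xi))$. □

We do not know whether a range-free bound holds for these objectives with $\delta=0$.

## 6 Lower Bound

Fix $X$ and the factors. Call a finite family of convex subsets of $\{u\in R^p_+\mid\prod_iu_i\le1+\epsilon\}$ *sufficient* if, for every affine $f_0$, there is $x\in X$ with $f_0(x)\le z^*$ and with $f(x)$ in a member of the family. The sets $U(\xi)$ of Theorem 4.2 form such a family. The next theorem concerns these families only, and does not apply to methods that adapt their subproblems to $f_0$.

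**Theorem 6.1** *There is a constant $C=C(p)$ with the following property. Let $\epsilon<2^{-7}$, $\Delta\ge(m/\epsilon)^C$ and $m\ge C\log(\epsilon^{-1}\log\Delta)$. There are a polytope $X$, given by an integer matrix with at most $m$ rows and subdeterminants at most $\Delta$ in absolute value, and linear factors nonnegative on $X$, for which every sufficient family has*

$$
\Omega\Big(\big(m^2\log(m\Delta)/\sqrt\epsilon\big)^{p-1}\Big)
$$

*members.*

Proof: Take integers $r,L\ge1$ and $F\ge0$. Let $Q$ be the polytope in the variables $\zeta_i$, $z_1,\dots,z_L$, $y_k$, $x_j$ defined below, where $z_0$ abbreviates $\sum_i\zeta_i$:

$$
\begin{aligned}
&0\le\zeta_i\le2^{i2^L}&&(0\le i<r),\\
&z_k\le z_{k+1}\le2^{2^k}z_k&&(0\le k<L),\\
&0\le y_k\le z_L&&(0\le k<F),\\
&x_j\ge0&&(0\le j<r),\\
&\textstyle\sum_jx_j\le2^Fz_L+\sum_k2^ky_k .
\end{aligned}
$$

Let $g=\sum_j2^{jr2^L-F}x_j$.

Set one $\zeta_i$ at its upper bound and the others at zero. Set each $z_{k+1}$ and each $y_k$ at either of its bounds. Let one $x_j$ take the whole right-hand side of the last inequality. The tight inequalities determine the variables one after another, so each such point is a vertex. The values of $g$ at these vertices are

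$$
2^a(1+q/2^F),\qquad 0\le a<r^22^L,\quad0\le q<2^F,
$$

with $a$ and $q$ integers. These are $r^22^{L+F}$ numbers, all at least one, and any two differ by a factor of at least $1+2^{-F-1}$.

Let $X=Q^{p-1}\times[0,1]$. For $i<p$ let $f_i$ be $g$ on the $i$th copy of $Q$, and let $f_p$ be the last coordinate $\tau$. There are $(p-1)(3r+2L+2F+1)+2$ inequalities. Every subdeterminant is bounded by the product of the $1$-norms of the rows, whose logarithm is $O(2^L+F+\log r)$.

Choose $r=\lfloor m/(6p)\rfloor$, the largest $F$ with $2^{-2F-7}>\epsilon$, and the largest $L$ with $2^L\le c\log\Delta$. If $c=c(p)>0$ is small and $C$ is then taken large, we have $r,L\ge1$ and the required bounds on rows and subdeterminants hold. Moreover,

$$
r^22^{L+F}=\Omega(m^2\log(m\Delta)/\sqrt\epsilon).
$$

Consider a sufficient family. We may replace its members by their closures. Choose one of the above vertices in each copy of $Q$, with values $u_1,\dots,u_{p-1}$, and put $\bar\tau=1/(u_1\cdots u_{p-1})\le1$. Let $e$ be the sum of the slacks of the inequalities that are tight at the chosen vertices. For $M>0$ take $f_0=Me-\tau$. Then $z^*\le-\bar\tau$, so every point of $X$ with $f_0\le z^*$ has $\tau\ge\bar\tau$ and $e\le1/M$. Let $M\to\infty$. By compactness and the finiteness of the family, some member contains a point $(u_1,\dots,u_{p-1},\tau)$ with product at least one.

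Suppose that points $u,u'$ obtained from different tuples of values lie in the same member, and let $u_j\ne u_j'$ with $j<p$. Their midpoint lies in that member too, but

$$
\prod_i\frac{u_i+u_i'}2\ \ge\ \frac{u_j+u_j'}{2\sqrt{u_ju_j'}}\ \ge\ \cosh\Big(\tfrac12\ln(1+2^{-F-1})\Big)\ \ge\ 1+2^{-2F-7}\ >\ 1+\epsilon .
$$

This is impossible. The family therefore has at least $(r^22^{L+F})^{p-1}$ members. □
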